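\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathrm{HS}}
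\newcommand{\Sine}{\mathrm{Sine}_1}
\renewcommand{\epsilon}{\varepsilon}

\title{Wigner--Dyson statistics for Hessians of wide deep networks\\ on fixed data at randomly perturbed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In experiments, the eigenvalue spacings of deep neural network Hessians follow the Gaussian Orthogonal Ensemble (GOE). We prove this for the full Hessian of a fully connected network without biases and with at least two hidden layers, as the width grows at fixed depth and batch size. The data are deterministic. We need linearly independent inputs that do not split into mutually orthogonal groups, and non-vanishing residuals. The weights are an arbitrary configuration of bounded operator norm, such as a trained one, plus independent Gaussian noise of any fixed relative size. The activation may be ReLU, tanh, GELU or any Lipschitz, piecewise analytic function whose slope has non-constant modulus. Away from finitely many explicit values, the empirical distribution of the spacing ratios of a single Hessian converges in probability to that of the GOE. If the activation has no affine piece, zero is the only excluded value. At energies carrying all but an arbitrarily small part of this spectrum we prove convergence to the $\Sine$ process and, off a subspace of negligible dimension, an optimal averaged local law and a weak form of quantum unique ergodicity.
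\end{abstract}

\section{Introduction}

Random matrix theory entered the study of deep neural network (DNN) loss surfaces through models in which the Hessian is a GOE matrix or a close relative \cite{CHM}. Measured spectral densities look nothing like these models \cite{Pap}. On the scale of the eigenvalue spacing the situation is different. Baskerville, Granziol and Keating \cite{BGK} diagonalised Hessians of real networks, discarded the eigenvalues at zero, and found that the spacings and the spacing ratios \cite{ABGR} agree with the GOE. The agreement held for trained and untrained networks, and for small batches as well as whole data sets.

\medskip
Baskerville, Keating, Mezzadri, Najnudel and Granziol \cite{BKMNG} took this as grounds for assuming local laws and quantum unique ergodicity (QUE) for DNN Hessians, and drew consequences for outliers and for preconditioned optimisation. They regarded a proof of a local law for the Hessian of any DNN as out of reach, and proposed Jacobians of networks with i.i.d.\ weights as a first target. The difficulty is that the Hessian is a non-linear function of the weights, all samples in a batch share those weights, and neither real data nor trained weights have a known distribution.

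\medskip
Rigorous results on Hessians of wide networks include their moments \cite{JGH} and, for linear networks, their rank \cite{SBH}. Local laws are known for covariance matrices of non-linear features of many independent random samples \cite{FMPW,MM}. On the random matrix side, Bourgade and Huang \cite{BH} recently characterised the $\Sine$ process by its loop equations. Guionnet, Huang and Wang \cite{GHW} used this to prove bulk universality for non-composite polynomials in Wigner matrices. We know of no result on the local statistics of the Hessian of a deep network on a fixed data set.

\medskip
This paper proves the observation of \cite{BGK} for fully connected networks of large width, at fixed depth and batch size (Theorem \ref{thm:main}). There is no model for the data, only a non-degeneracy condition on the inputs and the residuals. There is no model for training either. We start from any weights of bounded operator norm and add Gaussian noise whose size is an arbitrarily small fixed multiple of a standard initialisation. In this sense GOE statistics hold near every such point of the loss surface. Depth is essential: with one hidden layer the statistics can be Poisson (Remark \ref{rem:shallow}). Along the way we obtain an averaged local law and a weak form of QUE (Theorem \ref{thm:micro}).

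\medskip
The proof has three parts.

First, the weights can be moved along a large affine subspace without changing the forward or the backward pass. Along this subspace the \emph{inverse} of the Hessian is exactly affine in the weights (Lemma \ref{lem:affine}). After conditioning, the inverse Hessian is therefore a deterministic matrix plus a Gaussian one. The identity is derived from Pearlmutter's equations \cite{Pea} and is related to Rahimi's block tridiagonal lifting of the Hessian \cite{Rah}. The conditioning is the technique of \cite{Bol,BM,Yan}.

Second, we prove universality at energies where the associated Dyson equation is stable. This part follows the scheme of \cite{GHW}, including its exponents: a two-resolvent estimate gives QUE, as in \cite{CES}, QUE gives the loop equations, and \cite{BH} identifies the limit. Our matrices are not covered by \cite{GHW}, so we give the proofs.

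Third, we show that stable energies carry essentially all of the spectrum outside the excluded values. This is the main difficulty. The Gaussian part is highly degenerate, because the same noise acts on every sample. The deterministic part is arbitrary, so the algebraic arguments of \cite{GHW} are not available. We show instead that the non-linearity of the activation rules out hidden symmetries, and we turn this into a dimension count. Combined with a net argument in the spirit of \cite{RV}, the count also excludes singular continuous spectrum.

\medskip
Section \ref{sec:model} sets up the model, states the results and reduces the Hessian to a Gaussian matrix. Sections \ref{sec:regular} and \ref{sec:prevalence} contain the second and third parts. Section \ref{sec:proof} deduces the main theorem and Section \ref{sec:concl} lists what remains open.

\paragraph{Notation}
\begin{itemize}
\item $n$ is the width and $\av{R}=n^{-1}\Tr R$, whatever the size of $R$.
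\item $\|R\|$ is the operator norm and $\|R\|_2=n^{-1/2}\|R\|_{\HS}$. The Euclidean norm of a vector or array is $|v|$.
\item $P_x$ projects onto the span of the columns of $x$, and $P^\perp=1-P$. The entrywise product is $\circ$.
\item $\xi\prec\psi$, or $\xi=O_\prec(\psi)$, means $\P(|\xi|>n^\gamma\psi)\le n^{-D}$ for all $\gamma,D>0$ and large $n$.
\item $z=E+\ii\eta$. The constants $c,C>0$ do not depend on $n$.
\end{itemize}

\section{The Hessian of a wide network}\label{sec:model}

\subsection{The model}

Fix the number of hidden layers $L\ge2$, the batch size $b$ and the number of outputs $k$. The input dimension $d$ may depend on $n$. The inputs are the columns of $x^0\in\R^{d\times b}$. The weights are $W^1\in\R^{n\times d}$, $W^2,\dots,W^L\in\R^{n\times n}$ and $W^{L+1}\in\R^{k\times n}$. The forward pass, the loss and the normalised Hessian with respect to all weights are
\[
h^l=W^lx^{l-1},\qquad x^l=\phi(h^l),\qquad \mathcal L(W)=\ell(h^{L+1}),\qquad H=n^{-1/2}\nabla^2\mathcal L(W).
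\]
Here $\ell:\R^{k\times b}\to\R$ is any $C^2$ function. It contains the labels and may depend on $n$. The backward pass is
\[
\delta^{L+1}=\sqrt n\,\nabla\ell(h^{L+1}),\qquad g^l=(W^{l+1})^T\delta^{l+1},\qquad \delta^l=\phi'(h^l)\circ g^l,
\]
so that $n^{-1/2}\nabla_{W^l}\mathcal L=n^{-1}\delta^l(x^{l-1})^T$. The two passes have $b\times b$ Gram matrices
\[
K^l=n^{-1}(x^l)^Tx^l,\qquad \Gamma^l=n^{-1}(\delta^l)^T\delta^l .
\]

\begin{assump}\label{ass}
\begin{enumerate}
\item[(i)] $K^0$ does not depend on $n$ and is positive definite. The graph on $\{1,\dots,b\}$ with an edge wherever $K^0_{aa'}\ne0$ is connected.
\item[(ii)] $\phi$ is Lipschitz and is real analytic off a finite set of breakpoints, and $|\phi'|$ is not constant.
\item[(iii)] $W^l=\bar W^l+\epsilon n^{-1/2}\Xi^l$ for $1\le l\le L+1$. Here $\epsilon>0$ is fixed, the entries of the $\Xi^l$ are i.i.d.\ standard Gaussians, $\bar W$ is independent of $\Xi$, and $\max_l\|\bar W^l\|$ is tight.
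\item[(iv)] The squared residuals $\Gamma^{L+1}_{aa}$ and their reciprocals are tight.
\end{enumerate}
\end{assump}

Taking $\bar W=0$ gives a Gaussian initialisation. In general $\bar W$ may be the output of any training procedure, run on any data including the batch, provided the norms remain bounded. If $\ell_0$ is the cross-entropy with hard labels and $\ell(y)=\sqrt n\,\ell_0(y/\sqrt n)$ is its mean-field scaling, then (iv) follows from (i)--(iii). Some condition like (iv) is needed, since $H$ has rank at most $kb$ when all residuals vanish.

\subsection{Main result}

Let $\cZ$ consist of $0$ and of the roots $\lambda$ of all principal minors of the matrices
\begin{equation}\label{eq:Z}
\lambda^2(K^{l-1})^{-1}-D\,\Gamma^{l+1}D,\qquad 1\le l\le L,
\end{equation}
where $D$ ranges over the diagonal matrices whose entries are slopes of affine pieces of $\phi$. The size of $\cZ$ is bounded in $n$. If $\phi$ has no affine piece, then $\cZ=\{0\}$. By Lemma \ref{lem:cond} below, $H$ and $\cZ$ are well defined with probability tending to one.

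Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $H$, and put
\[
r_i=\frac{\lambda_{i+2}-\lambda_{i+1}}{\lambda_{i+1}-\lambda_i},\qquad \mathcal I_\theta=\{i:\dist(\lambda_i,\cZ)>\theta\}.
\]
We set $r_i=1$ if the formula does not give a number in $(0,\infty)$. For a function $f$ of $m$ consecutive ratios, $\E_{\rm GOE}f$ denotes its mean under the Palm distribution of $\Sine$, the bulk limit of the GOE.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, for every $\theta>0$, $m\ge1$ and bounded continuous $f:(0,\infty)^m\to\R$,
\[
\frac1n\sum_{i\in\mathcal I_\theta}\big(f(r_i,\dots,r_{i+m-1})-\E_{\rm GOE}f\big)\longrightarrow0\qquad\text{in probability}.
\]
The number of terms is of order $n$: it is at most $2Lbn+kb$, and
\[
\lim_{\theta\to0}\liminf_{n\to\infty}\P(|\mathcal I_\theta|\ge\theta n)=1 .
\]
\end{thm}

\begin{rem}\label{rem:shallow}
The theorem fails for $L=1$. Take $b=k=1$, $K^0=1$, $\ell(y)=y$, $\bar W=0$ and $\phi=\tanh$. Then $H$ is a direct sum over neurons. Its non-zero eigenvalues are the roots of $\lambda^2-\phi''(h^1_i)g^1_i\lambda-\phi'(h^1_i)^2$. The $n$ positive roots are i.i.d.\ with a density, so their spacings are Poissonian.
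\end{rem}

\subsection{The inverse Hessian is affine in the weights}

For $2\le l\le L$ put $Z^l=P^\perp_{\delta^l}W^lP^\perp_{x^{l-1}}$. The \emph{skeleton} $W_\circ$ is obtained from $W$ by replacing each of these $W^l$ by $W^l-Z^l$, which has rank at most $2b$. It has the same forward and backward passes as $W$. Let $H_\circ$ be the normalised Hessian at $W_\circ$.

We introduce $2(L-1)$ \emph{channels} $\alpha\in\{p^2,\dots,p^L,q^1,\dots,q^{L-1}\}$. They are paired by the involution $\alpha\mapsto\bar\alpha$ that exchanges $p^l$ and $q^{l-1}$. Each channel carries an $n\times b$ array. Its rows are regarded as vectors in $\C^b$, and $b\times b$ matrices act on it row by row. For a direction $V=(V^l)$ in weight space define $BV=(B_\alpha V)_\alpha$ by
\[
B_{p^l}V=n^{-1/2}P^\perp_{\delta^l}V^lx^{l-1}(K^{l-1})^{-1},\qquad
B_{q^{l-1}}V=n^{-1/2}P^\perp_{x^{l-1}}(V^l)^T\delta^l(\Gamma^l)^{-1}.
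\]
Let $\Pi$ be the orthogonal projection onto $\Ran B^T$. Define a symmetric operator $\cW$ on channel arrays by
\[
(\cW v)_{p^l}=Z^lv_{q^{l-1}},\qquad (\cW v)_{q^{l-1}}=(Z^l)^Tv_{p^l}.
\]

\begin{lem}\label{lem:affine}
Suppose that no entry of $h^1,\dots,h^L$ is a breakpoint, and that $K^{l-1}$ and $\Gamma^l$ are invertible for $2\le l\le L$. Then $H$ and $H_\circ$ have the same range $\mathcal E$, of dimension at most $2Lbn+kb$. As quadratic forms on $\mathcal E$,
\begin{equation}\label{eq:affine}
H^{-1}=H_\circ^{-1}-B^T\cW B .
\end{equation}
\end{lem}

\begin{proof}
Let a dot denote the derivative at $W$ in a direction $\Delta$. Then $\dot x^0=0$, $\dot\delta^{L+1}=\sqrt n\,\nabla^2\ell[\dot h^{L+1}]$ and
\begin{equation}\label{eq:pearl}
\begin{aligned}
\dot h^l&=W^l\dot x^{l-1}+\Delta^lx^{l-1},&\dot x^l&=\phi'(h^l)\circ\dot h^l,\\
\dot g^{l}&=(W^{l+1})^T\dot\delta^{l+1}+(\Delta^{l+1})^T\delta^{l+1},\quad&\dot\delta^l&=\phi'(h^l)\circ\dot g^l+\phi''(h^l)\circ g^l\circ\dot h^l .
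\end{aligned}
\end{equation}
The vector $V=H\Delta$ has components $V^l=n^{-1}(\dot\delta^l(x^{l-1})^T+\delta^l(\dot x^{l-1})^T)$. This gives the bound on the rank. It also gives $B_{p^l}V=n^{-1/2}P^\perp_{\delta^l}\dot\delta^l$ and $B_{q^{l-1}}V=n^{-1/2}P^\perp_{x^{l-1}}\dot x^{l-1}$.

Put $\Delta_\circ=\Delta+B^T\cW BV$. It agrees with $\Delta$ in the outer layers, and for $2\le l\le L$
\[
\Delta_\circ^l=\Delta^l+n^{-1}Z^l\dot x^{l-1}(K^{l-1})^{-1}(x^{l-1})^T+n^{-1}\delta^l(\Gamma^l)^{-1}(\dot\delta^l)^TZ^l .
\]
Since $Z^lx^{l-1}=0$ and $(Z^l)^T\delta^l=0$, we get
\[
\Delta_\circ^lx^{l-1}=\Delta^lx^{l-1}+Z^l\dot x^{l-1},\qquad (\Delta^l_\circ)^T\delta^l=(\Delta^l)^T\delta^l+(Z^l)^T\dot\delta^l .
\]
So the same dotted variables solve the triangular system \eqref{eq:pearl} at $W_\circ$ in the direction $\Delta_\circ$. Hence $H=H_\circ+H_\circ B^T\cW BH$. This identity shows $\Ran H\subset\Ran H_\circ$, and its transpose shows the reverse inclusion. Multiplying by the two inverses on $\mathcal E$ gives \eqref{eq:affine}.
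\end{proof}

From now on, the inverse of an operator on weight space means the inverse of its compression to $\mathcal E$, extended by zero. We write $T=H^{-1}$ and $G(z)=(T-z)^{-1}$. The eigenvalues of $T$ on $\mathcal E$ are $t_i=1/\lambda_i$, with real orthonormal eigenvectors $u_i$. We will often use that
\begin{equation}\label{eq:solve}
R=(H_\circ^{-1}-\Sigma-z)^{-1}\quad\Longrightarrow\quad R=H_\circ\big(1+(z+\Sigma)R\big).
\end{equation}

\subsection{Conditioning on the skeleton}

\begin{defn}
A deterministic sequence of values of $(\bar W,W_\circ)$, along a subsequence of widths, is \emph{admissible} if the following hold.
\begin{itemize}
\item The norms $\|\bar W^l\|$ are bounded, and no entry of $h^1,\dots,h^L$ is a breakpoint.
\item $K^0,\dots,K^L$ and $\Gamma^2,\dots,\Gamma^L$ have positive definite limits, and $\Gamma^{L+1}$ has a limit with positive diagonal.
\item For $1\le l\le L$ the empirical law of the rows $(h^l_i,g^l_i)\in\R^{2b}$ converges weakly to a law $\nu^l$. Under $\nu^l$, $h$ has an everywhere positive density and $g=\bar g+\zeta$, where $\zeta\sim\mathcal N(0,\epsilon^2\lim\Gamma^{l+1})$ is independent of $(h,\bar g)$.
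\end{itemize}
\end{defn}

We need an elementary fact. Let $\Gamma\ge0$ have positive diagonal, and let a family of diagonal matrices $D$ span all diagonal matrices. Then
\begin{equation}\label{eq:span}
\Gamma De=0\ \text{ for all $D$ in the family}\quad\Longrightarrow\quad e=0 .
\end{equation}
Indeed, $e_a$ times the $a$th column of $\Gamma$ must vanish for each $a$.

\begin{lem}\label{lem:cond}
Conditionally on $(\bar W,W_\circ)$, the $Z^l$ have the law of $P^\perp_{\delta^l}(\bar W^l+\epsilon n^{-1/2}\tilde\Xi^l)P^\perp_{x^{l-1}}$, where $\tilde\Xi$ is an independent copy of $\Xi$. For each $\gamma>0$ there are sets $\mathcal G_n$ with $\liminf\P((\bar W,W_\circ)\in\mathcal G_n)\ge1-\gamma$ such that every sequence chosen from infinitely many $\mathcal G_n$ has an admissible subsequence.
\end{lem}

\begin{proof}
Set $\phi'=0$ at breakpoints, so that the passes are always defined. Reveal in turn $\bar W$, then $h^1,\dots,h^{L+1}$, then $g^L,\dots,g^1$, and then $W^1$ and $W^{L+1}$. This is the same information as $(\bar W,W_\circ)$. Each step observes a linear function of one Gaussian matrix, with coefficients determined by earlier steps. The component orthogonal to all observations therefore keeps its Gaussian law. This is the first claim.

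Given the earlier steps, the rows of $h^l-\bar h^l$ are i.i.d.\ $\mathcal N(0,\epsilon^2K^{l-1})$, where $\bar h^l=\bar W^lx^{l-1}$. Similarly $g^l-\bar g^l$ has the law of $P^\perp_{x^l}\zeta^l$, where
\[
\bar g^l=(W^{l+1}P_{x^l}+\bar W^{l+1}P_{x^l}^\perp)^T\delta^{l+1}
\]
and the rows of $\zeta^l$ are i.i.d.\ $\mathcal N(0,\epsilon^2\Gamma^{l+1})$. By Assumption \ref{ass}, the norms of all these arrays divided by $\sqrt n$ are tight, and so is $|P_{x^l}\zeta^l|$.

Apply Chebyshev's inequality to countably many bounded Lipschitz functions. It shows that the empirical law of $(\bar h^l_i,h^l_i-\bar h^l_i)$ is within $o(1)$, in probability, of the product of the empirical law of $\bar h_i^l$ with the Gaussian above. The same holds for $((h^l_i,\bar g^l_i),g^l_i-\bar g^l_i)$.

Let $\mathcal G_n$ be the set where the tight quantities are at most a large constant and these distances are at most a sequence tending slowly to zero. Remove the null event that $K^{l-1}>0$ and an entry of $h^l$ is a breakpoint. Any sequence from the $\mathcal G_n$ has a subsequence along which the Gram matrices and the empirical laws converge, and the limit laws have the product structure just described.

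It remains to check positivity of the limits. If $K^{l-1}>0$, then $h$ has a positive density under $\nu^l$. Fatou's lemma then gives $K^l\ge\int\phi(h)\phi(h)^Td\nu^l>0$, since $\phi$ is not constant. Going backwards, with $D=\diag\phi'(h)$,
\[
\Gamma^l\ge\int Dgg^TD\,d\nu^l\ge\epsilon^2\int D\Gamma^{l+1}D\,d\nu^l>0
\]
by \eqref{eq:span}, since $\phi'$ is not constant.
\end{proof}

\emph{Until Section \ref{sec:proof} we fix an admissible sequence, work with the conditional law, and take $n$ large.} Then $\Ran B$ has bounded codimension and the non-zero singular values of $B$ lie in $[c,C]$. Also $\|\cW\|\le C$ outside an event of probability $e^{-cn}$. The set $\cZ$ converges to the set $\cZ_\infty$ defined by the limiting Gram matrices. We call $E\in\R$ \emph{resonant} if $E\neq0$ and $1/E\in\cZ_\infty$.

\subsection{Single neurons}

To a point $(h,g)\in\R^{2b}$ and a layer $1\le l\le L$ attach $D=\diag(\phi'(h_a))$, $\tilde D=\diag(\phi''(h_a)g_a)$ and
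\begin{equation}\label{eq:N}
J=\begin{pmatrix}\tilde D&D\\D&0\end{pmatrix},\qquad S^l=\begin{pmatrix}K^{l-1}&0\\0&\Gamma^{l+1}\end{pmatrix},\qquad N^l(z)=(1-zJS^l)^{-1}J .
\end{equation}
We write $J^l_i$ and $N^l_i$ when $(h,g)=(h^l_i,g^l_i)$. For a channel array $y$, let $y^l_i\in\C^{2b}$ consist of the $i$th rows of $y_{p^l}$ and $y_{q^l}$, with $y_{p^1}=y_{q^L}=0$. The next lemma says that $H_\circ$ is a direct sum over neurons, up to bounded rank.

\begin{lem}\label{lem:decouple}
There is a subspace $\mathcal D$ of weight space, of bounded codimension, with the following property. Let $\Delta\in\mathcal D$ and $V=H_\circ\Delta$. Put $v^l_i=n^{-1/2}(\dot\delta^l_i,\dot x^l_i)$, with the dots taken at $W_\circ$. Then $BV$ is $v$ with the components $p^1$ and $q^L$ omitted, and $|V|^2=\sum_{l,i}|(S^l)^{1/2}v_i^l|^2$. If
\begin{equation}\label{eq:source}
\Delta=zV+B^Ty+\Delta_0,\qquad y\in\Ran B,
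\end{equation}
then for some $\tilde y$ with $|\tilde y|\le C|\Delta_0|$,
\begin{equation}\label{eq:neuron}
(1-zJ^l_iS^l)\,v^l_i=J^l_i(y^l_i+\tilde y^l_i)\qquad\text{for all }l,i.
\end{equation}
\end{lem}

\begin{proof}
Define $\mathcal D$ by $\dot\delta^{L+1}=0$ and by the vanishing, for $2\le l\le L$, of
\[
W^l_\circ\dot x^{l-1},\quad (W^l_\circ)^T\dot\delta^l,\quad (x^{l-1})^T\dot x^{l-1},\quad(\delta^l)^T\dot\delta^l,\quad(\delta^l)^T\Delta^lx^{l-1}.
\]
These are boundedly many linear conditions on $\Delta$. The first two claims follow from the formulae for $V^l$ and $BV$ in the proof of Lemma \ref{lem:affine}. Moreover $\dot h^l=\Delta^lx^{l-1}$ and $\dot g^l=(\Delta^{l+1})^T\delta^{l+1}$, while $V^lx^{l-1}=\dot\delta^lK^{l-1}$ and $(V^{l+1})^T\delta^{l+1}=\dot x^l\Gamma^{l+1}$. So \eqref{eq:source} gives $n^{-1/2}(\dot h^l_i,\dot g^l_i)=zS^lv^l_i+y^l_i+\tilde y^l_i$. By \eqref{eq:pearl}, $v_i^l$ is $J^l_i$ times this vector.
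\end{proof}

The noise in \eqref{eq:affine} acts only on $\Ran\Pi$. The remaining directions, which belong to the outer layers, are controlled as follows.

\begin{lem}\label{lem:outer}
For each $\tau>0$ there is $C_\tau\ge1$ such that, for large $n$, there is an orthogonal projection $P_\tau\ge\Pi$ with $\operatorname{rank}P_\tau^\perp\le\tau n$ and
\[
P_\tau H_\circ=\mathsf L_1\Pi H_\circ+\mathsf L_2\Pi,\qquad\|\mathsf L_1\|,\|\mathsf L_2\|\le C_\tau .
\]
If $\phi$ is piecewise linear, the rank and the norms can both be taken bounded.
\end{lem}

\begin{proof}
For $\Delta\in\mathcal D$, the vector $\Pi^\perp H_\circ\Delta$ is a bounded linear function of $n^{-1/2}\dot x^L$ and $n^{-1/2}\dot\delta^1$. We have
\[
\dot x^L=\phi'(h^L)\circ(\Delta^Lx^{L-1}),\qquad
\dot\delta^1=\phi'(h^1)\circ\big((\Delta^2)^T\delta^2\big)+\frac{\phi''(h^1)\circ g^1}{\phi'(h^1)}\circ\dot x^1,
\]
with $0/0=0$. After division by $\sqrt n$, the arrays $\Delta^Lx^{L-1}$ and $(\Delta^2)^T\delta^2$ are bounded linear functions of $\Pi\Delta$, and $\dot x^1$ is one of $\Pi H_\circ\Delta$. The ratio is finite and continuous $\nu^1$-almost everywhere. So at most $\tau n/2$ of its entries exceed a large constant in modulus, and we drop these.

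Thus $\Pi^\perp H_\circ$ has the required form up to a remainder of rank at most $\tau n$, with range in $\Ran\Pi^\perp$. Let $P_\tau^\perp$ project onto that range. For piecewise linear $\phi$ the ratio vanishes.
\end{proof}

Choose $\tau_n\to0$ so slowly that the lemma applies with $C_{\tau_n}\le\log n$, and put $P=P_{\tau_n}$. For piecewise linear $\phi$ take $\tau_n=C/n$.

\subsection{The Dyson equation and the microscopic results}

Put $\bar\cW=\E\cW$. Then $T$ is the compression to $\mathcal E$ of $\bar T+X$, where
\[
\bar T=H_\circ^{-1}-B^T\bar\cW B,\qquad X=-B^T(\cW-\bar\cW)B=\sum_\sigma\xi_\sigma X_\sigma
\]
and the $\xi_\sigma$ are the entries of $\tilde\Xi$. The map $\xi\mapsto X$ has norm at most $Cn^{-1/2}$ from the Euclidean to the Hilbert--Schmidt norm.

Let $\mathsf g_\alpha(R)$ be the average of the $n$ diagonal $b\times b$ blocks of $B_\alpha RB_\alpha^T$. Let $\mathcal A$ be the space of operators $A=\sum_\alpha B_\alpha^TA_\alpha B_\alpha$ with $A_\alpha\in\C^{b\times b}$. It has fixed dimension and contains $\Pi$. Identifying $A$ with the tuple $(A_\alpha)$ preserves positivity and changes norms by bounded factors. Define
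\[
\cS[R]=\epsilon^2\sum_\alpha B_\alpha^T\,\mathsf g_{\bar\alpha}(R)\,B_\alpha=\sum_j\av{F_jR}F_j' .
\]
The second form, with boundedly many bounded real $F_j,F'_j\in\mathcal A$, comes from expanding in matrix units. The map $\cS$ is self-adjoint and completely positive.

Write $u_\alpha=B_\alpha u$. Then $u^TXu'$ is $-\epsilon n^{-1/2}$ times the sum over $l$ of the inner products of $\tilde\Xi^l$ with $u_{p^l}(u'_{q^{l-1}})^T+u'_{p^l}(u_{q^{l-1}})^T$. It follows that
\[
\E(u^TXu')(v^TXv')=u^T\cS[u'v^T]v'+u^T\cS[u'v'^T]v .
\]
By linearity, for any $R$ and any symmetric $R'$,
\begin{equation}\label{eq:cov}
\sum_\sigma X_\sigma RX_\sigma=\cS[R]+\frac1n\sum_jF'_jR^TF_j^T,\qquad
\sum_\sigma\Tr(X_\sigma R)\Tr(X_\sigma R')=\frac2n\sum_j\Tr(F_jRF_j'R').
\end{equation}

For $\eta>0$ the Dyson equation
\[
M=(\bar T-z-\omega)^{-1},\qquad\omega=\cS[M],
\]
has a unique solution with positive imaginary part on $\mathcal E$ \cite{HRS}. It is the Stieltjes transform of a positive matrix measure whose total mass is the projection onto $\mathcal E$ \cite[Proposition 2.1]{AEK}. Uniqueness gives $M^T=M$. With $Y=\Im\omega$,
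\begin{equation}\label{eq:ward}
\Im M=M(\eta+Y)M^*=M^*(\eta+Y)M .
\end{equation}
Evaluating $M$ at $E+\ii/n$, we define
\[
\rho_n(E)=\pi^{-1}\av{\Im M},\qquad [Q]=\av{Q\Im M}/\av{P\Im M}.
\]

\begin{thm}\label{thm:micro}
Along an admissible sequence there are sets $\cR_n(\Lambda)\subset\R$, increasing in $\Lambda$, with the following properties.
\begin{enumerate}
\item[(a)] For every compact set $I$ with no resonant point, $\lim_{\Lambda\to\infty}\limsup_n\int_{I\setminus\cR_n(\Lambda)}\rho_n=0$.
\end{enumerate}
For fixed $\Lambda$, uniformly in $E\in\cR_n(\Lambda)$ and in deterministic $Q=PQP$ with $\|Q\|\le1$:
\begin{enumerate}
\item[(b)] \emph{(Local law.)} $\av{Q(G(z)-M(z))}\prec(n\eta)^{-1}$ for $n^{-1}\le\eta\le1$.
\item[(c)] \emph{(QUE.)} $\sum|u_i^TQu_j-[Q]\,u_i^TPu_j|^2\prec n^{-1/5}$, where the sum is over $|t_i-E|,|t_j-E|\le n^{-3/5}$.
\item[(d)] \emph{(Universality.)} $\sum_i\delta_{n\rho_n(E)(t_i-E)}$ converges in law to $\Sine$ with unit intensity.
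\end{enumerate}
\end{thm}

\begin{rem}
The ordinary resolvent of $H$ at $1/z$ equals $-z-z^2G(z)$, so (b) is a local law for the Hessian itself. A change of bounded rank and norm in $Q$ alters the left side of (b) by $O(1/(n\eta))$. Hence (b) holds for every bounded $Q$ supported on $W^2,\dots,W^L$, and for every bounded $Q$ if $\phi$ is piecewise linear.
\end{rem}

To define the sets, consider the maps $\cT_+A=\cS[MAM]$ and $\cT A=\cS[MAM^*]$ on $\mathcal A$. Fix $\eta_+\ge1$ with $\|\cS[R]\|\le\frac12\eta_+^2\|R\|$ for all $R$ and $n$.

\begin{defn}
$\cR_n(\Lambda)$ is the set of $E\in[-\Lambda,\Lambda]$ satisfying the following conditions. We call such energies \emph{regular}.
\begin{enumerate}
\item[(R1)] For $0<\eta\le\eta_+$: $\ Y\ge\Pi/\Lambda$ and $\|\omega\|+\av{\Im M}+\|(1-\cT_+)^{-1}\|\le\Lambda$.
\item[(R2)] For $\eta=n^{-3/5}$ and all $A\in\mathcal A$: $\ \dist(A,\C Y)\le\Lambda(\|A-\cT A\|+\eta\|A\|)$.
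\item[(R3)] For $\eta=n^{-1}$: $\ \av{P^\perp\Im M}+\E\av{P^\perp\Im G}\le\sqrt{\tau_n}$.
\end{enumerate}
\end{defn}

\section{Universality at regular energies}\label{sec:regular}

This section proves Theorem \ref{thm:micro}(b)--(d). Constants may depend on $\Lambda$. An \emph{observable} is a deterministic $Q=PQP$ with $\|Q\|\prec1$. We write $Q_{ij}=u_i^TQu_j$.

\subsection{Intermediate results}

\begin{lem}\label{lem:M}
If $Y\ge\Pi/\Lambda$ at $z$, then $\|\Pi M\Pi\|\le\Lambda$. If all the bounds in (R1) hold at $z$ and $|z|\le C$, then for $Q=P_\tau QP_\tau$ with $\|Q\|\le 1$,
\[
\|\Pi M\|_2+\|\partial_z\omega\|+\|\partial_z\cT_+\|\le C,\qquad
\|P_\tau MP_\tau\|+\|P_\tau M\|_2^2+|\partial_z\av{QM}|\le CC_\tau^2 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:ward}, $M^*\Pi M\le\Lambda\Im M$. Hence $\|\Pi M\Pi\|^2\le\Lambda\|\Pi M\Pi\|$ and $\|\Pi M\|_2^2\le\Lambda\av{\Im M}$. By \eqref{eq:solve} and Lemma \ref{lem:outer},
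\[
P_\tau M=\big(\mathsf L_1+\mathsf L_2(z+\omega+B^T\bar\cW B)\big)\Pi M+\mathsf L_2\Pi .
\]
This bounds $\|P_\tau M\|_2$ and $\|P_\tau M\Pi\|$. Transposing bounds $\|\Pi MP_\tau\|$, and the same identity then bounds $\|P_\tau MP_\tau\|$. Finally $\partial_zM=M(1+\partial_z\omega)M$ and $(1-\cT_+)\partial_z\omega=\cS[M^2]$. The derivative bounds follow by Cauchy--Schwarz.
\end{proof}

In particular, at a regular energy $QMQ'$ is an observable whenever $Q$ and $Q'$ are.

\begin{lem}\label{lem:fluct}
Let $\eta\ge1/n$, $G_1,G_2\in\{G(z),G(\bar z)\}$ and $\mathcal G=G_1RG_2$. Let $Q,R$ be deterministic with norms $\prec1$. Put
\[
\mathcal U_1=(X+\cS[G])G,\qquad \mathcal U_2=(X+\cS[G_1])\mathcal G+\cS[\mathcal G]G_2 .
\]
If $\|\Pi G\|_2\prec\psi_1$ and $\|\mathcal G\|_2\prec\psi_2$ with deterministic $\psi_1,\psi_2\ge1$, then $\av{Q\,\mathcal U_1}\prec\psi_1^2/n$ and $\av{Q\,\mathcal U_2}\prec\psi_1\psi_2/n$.
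\end{lem}

\begin{proof}
For a vector field $\mathsf v(\xi)$ put $\nabla^*\mathsf v=\sum_\sigma(\xi_\sigma\mathsf v_\sigma-\partial_\sigma\mathsf v_\sigma)$. Meyer's inequality \cite[Section 1.5]{Nua} states that for $1<p<\infty$,
\[
\E|\nabla^*\mathsf v|^p\le C_p\,\E\big(|\mathsf v|^p+\|\nabla\mathsf v\|_{\HS}^p\big),
\]
with $C_p$ independent of the dimension. The bound on the map $\xi\mapsto X$ gives
\[
\sum_\sigma|\av{X_\sigma R_1}|^2\le\frac C{n^2}\|\Pi R_1\|_2^2,\qquad
\sum_{\sigma,\sigma'}|\av{X_\sigma R_1X_{\sigma'}R_2}|^2\le\frac C{n^2}\|\Pi R_1\|_2^2\|\Pi R_2\|_2^2 .
\]
For the second bound, note that the map $A\mapsto R_1AR_2$ has Hilbert--Schmidt norm $\|R_1\|_{\HS}\|R_2\|_{\HS}$.

Take $\mathsf v_\sigma=\av{QX_\sigma G}$ or $\mathsf v_\sigma=\av{QX_\sigma\mathcal G}$, and use $\partial_\sigma G=-GX_\sigma G$. Since $\|G\|\le n$, the hypotheses give moment bounds, so $\nabla^*\mathsf v$ obeys the claimed estimates. By \eqref{eq:cov}, it differs from $\av{Q\,\mathcal U_1}$ or $\av{Q\,\mathcal U_2}$ only by the transposed terms. These obey the same estimates by Cauchy--Schwarz.
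\end{proof}

\subsection{The local law}

With $\Theta=\cS[G]-\omega\in\mathcal A$, the resolvent identity reads
\begin{equation}\label{eq:res}
G-M=-M(X+\omega)G=M\Theta G-M\Pi\,\mathcal U_1 .
\end{equation}
For $\eta\ge\eta_+$, applying $\cS$ and Lemma \ref{lem:fluct} gives $\|\Theta\|\le\frac12\|\Theta\|+O_\prec(1/n)$. Hence at every energy, regular or not,
\begin{equation}\label{eq:global}
\av{Q(G-M)}\prec n^{-1}\qquad\text{for }\eta\ge\eta_+,\ \|Q\|\le1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:micro}(b)]
Fix a small $\gamma>0$. Suppose that $\av{Q(G-M)}\prec n^{2\gamma}/(n\eta)$ for all observables and all $\eta\in[\eta_0,\eta_+]$, where $\eta_0\ge n^{-1+5\gamma}$. For $\eta_0=\eta_+$ this is \eqref{eq:global}. We extend it to $\eta\ge\eta_0n^{-\gamma}$.

Since $\eta\Im G$ increases with $\eta$, we have $\av{P\Im G}\prec n^\gamma$ in the larger range. So $\|\Pi G\|_2^2\prec n^\gamma/\eta$, and $\av{Q\,\mathcal U_1}\prec\varphi:=n^\gamma/(n\eta)\le n^{-3\gamma}$. A dyadic decomposition of $n^{-1}\sum_iP_{ii}/|t_i-z|$ gives $\av{QG}\prec n^\gamma$. Expanding $\Theta$ in a basis of $\mathcal A$, we get from \eqref{eq:res}
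\begin{equation}\label{eq:first}
\av{Q(G-M)}\prec n^\gamma\|\Theta\|+\varphi .
\end{equation}
Now write $M\Theta G=M\Theta M+M\Theta(G-M)$ in \eqref{eq:res}, apply $\cS$, and use \eqref{eq:first} on the last term. By (R1),
\[
\|\Theta\|\prec n^\gamma\|\Theta\|^2+\varphi .
\]
A union bound over a fine grid makes this hold for all $\eta$ in the range at once. So with overwhelming probability $\|\Theta\|$ avoids the interval $[n^{-5\gamma/2},n^{-3\gamma/2}]$. It lies below this interval at $\eta_0$ and is continuous, so it stays below. Hence $\|\Theta\|\prec\varphi$, and \eqref{eq:first} completes the step.

Finitely many steps reach $\eta=n^{-1+5\gamma}$. Monotonicity then gives $\av{QG}\prec n^{5\gamma}$ for $\eta\ge c/n$. As $\gamma$ is arbitrary, (b) follows, together with $\av{QG}\prec1$ for $\eta\ge c/n$.
\end{proof}

\subsection{Quantum unique ergodicity}

\begin{proof}[Proof of Theorem \ref{thm:micro}(c)]
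Take $\eta=n^{-3/5}$. Call an observable \emph{centred} if $[Q]=0$. For centred $Q$, Lemma \ref{lem:M} and \eqref{eq:ward} give
\begin{equation}\label{eq:centred}
\av{QMYM^*}\prec\eta,\qquad\av{QM^*YM}\prec\eta .
\end{equation}
Let $R$ be an observable and let $1\le\psi\le1/\eta$. Suppose that $\av{QG_1RG_2}\prec\psi$ for all observables $Q$ and all $G_1,G_2\in\{G,G^*\}$. We claim that for centred $Q$,
\begin{equation}\label{eq:improve}
\av{QG_1RG_2}\prec\psi':=1+\frac{\psi}{n\eta}+\frac{\sqrt\psi}{n\eta^{3/2}} .
\end{equation}

Let $\mathcal G=G_1RG_2$ and $A=\cS[\mathcal G]$, so that $\|A\|\prec\psi$. We have $\|\Pi G\|_2^2\prec1/\eta$ and
\[
\|\mathcal G\|_2^2=\eta^{-2}\av{R^*\Im G\,R\,\Im G}\prec\psi/\eta^2 .
\]
Let $M_1,M_2\in\{M,M^*\}$ and $\Theta_1$ correspond to $G_1,G_2$. By \eqref{eq:res},
\[
\mathcal G=M_1(R+A)G_2+M_1\Theta_1\mathcal G-M_1\Pi\,\mathcal U_2 .
\]
Expand $A$ and $\Theta_1$ in a basis of $\mathcal A$. The local law and Lemma \ref{lem:fluct} give, for every observable $Q$,
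\begin{equation}\label{eq:two}
\av{Q\mathcal G}=\av{QM_1AM_2}+O_\prec(\psi').
\end{equation}
Taking $Q=F_j$ gives $A-\cS[M_1AM_2]=O_\prec(\psi')$. If $M_1=M_2$, then (R1) gives $\|A\|\prec\psi'$. Otherwise (R2) gives $A=tY+O_\prec(\psi')$ with $t\prec\psi\le1/\eta$. (When $M_1=M^*$, apply the conditions to the complex conjugate equation.) In both cases \eqref{eq:two} and \eqref{eq:centred} give \eqref{eq:improve}.

By Cauchy--Schwarz, the hypothesis holds for every $R$ with $\psi=1/\eta$. So $\av{QG_1RG_2}\prec n^{1/5}$ if $Q$ is centred. By cyclicity of the trace, the hypothesis then holds for centred $R$ with $\psi=n^{1/5}$. For this value $\psi'=O(1)$. Hence $\av{R^*\Im G\,R\,\Im G}\prec1$ for centred $R$. With $R=Q-[Q]P$, the sum in (c) is at most $4n\eta^2$ times this quantity, and $n\eta^2=n^{-1/5}$.
\end{proof}

\subsection{Loop equations}

We use the case $\beta=1$ of the characterisation of Bourgade and Huang. A Nevanlinna function is a holomorphic map from the upper half-plane to its closure, extended by $s(\bar w)=\overline{s(w)}$.

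\begin{thm}[{\cite[Theorem 1.5]{BH}}]\label{thm:BH}
Let $s$ be a random Nevanlinna function whose representing measure is a locally finite sum of unit masses, and whose values have all moments. Suppose that for all $m\ge0$ and all non-real $w,w_1,\dots,w_m$,
\begin{equation}\label{eq:loop}
\E\Big[\big(s(w)^2+1+s'(w)\big)\Phi+2\sum_{j=1}^m\Phi_j\,\partial_{w_j}\frac{s(w)-s(w_j)}{w-w_j}\Big]=0,
\end{equation}
where $\Phi=\prod_js(w_j)$ and $\Phi_j$ is the same product without its $j$th factor. Then the poles of $s$ form the $\Sine$ process with intensity $1/\pi$.
\end{thm}

The case $\Psi=1$ of the next proposition is Theorem \ref{thm:micro}(d). The general case will let us pass from averages to a single Hessian.

\begin{prop}\label{prop:sine}
Let $E=E_n\in\cR_n(\Lambda)$. Let $\Psi=\Psi_n(\xi)$ take values in $[1,3]$ and have Lipschitz constant bounded in $n$. Under the measure $\Psi\,d\P/\E\Psi$, the process $\sum_i\delta_{n\rho_n(E)(t_i-E)}$ converges in law to $\Sine$ with unit intensity.
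\end{prop}

\begin{proof}
In this proof $M$, $\omega$ and $Y$ are evaluated at $z_0=E+\ii/n$. Put $\varrho=\av{P\Im M}$. By (R1), $c\le\av{\Pi\Im M}\le\varrho\le\Lambda$, and by (R3), $\varrho=\pi\rho_n(E)+o(1)$. Let $\hat t_i=n\varrho(t_i-E)$, $G_w=G(E+w/(n\varrho))$ and
\[
s(w)=\varrho^{-1}\av{P(G_w-\Re M)}=\sum_i\frac{P_{ii}}{\hat t_i-w}+\text{a real constant}.
\]
Define $\Upsilon=\sum_i(1+\hat t_i^2)^{-1/2}u_iu_i^T$. By the local law and (R3),
\begin{equation}\label{eq:Ups}
s(w)\prec1,\qquad\|P\Upsilon\|_{\HS}^2=\Im s(\ii),\qquad\E\|P^\perp\Upsilon\|_{\HS}^2\to0 .
\end{equation}
Call $\{i:|t_i-E|\le n^{-3/5}\}$ the window. The local law at height $n^{-3/5}$ gives
\begin{equation}\label{eq:out}
\frac1n\sum_{i\text{ outside the window}}\frac{P_{ii}}{(t_i-E)^2}\prec n^{3/5}.
\end{equation}

\emph{Step 1: one resolvent.} For a bounded observable $Q$ we claim that
\begin{equation}\label{eq:one}
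\av{QG_w}=\av{QM}+(s(w)-\ii)\av{Q\Im M}+\mathrm{err},\qquad\mathrm{err}\prec1,\quad\E|\mathrm{err}|\le n^{-1/20}.
\end{equation}
This is exact for $Q=P$, so we may assume that $Q$ is centred. Let $z_1=E+\ii n^{-4/5}$, and expand $\av{Q(G_w-G(z_1))}$ in eigenvectors. By QUE and Cauchy--Schwarz, the window contributes $O_\prec(n^{-1/10})\|\Upsilon\|_{\HS}$. By \eqref{eq:out}, the other indices contribute $O_\prec(n^{-1/5})$. By the local law and Lemma \ref{lem:M}, $\av{Q(G(z_1)-M)}\prec n^{-1/5}$. With \eqref{eq:Ups} this proves \eqref{eq:one}.

\emph{Step 2: matrix elements.} For a bounded observable $Q$ put $\tilde Q=\Upsilon^{1/2}Q\Upsilon^{1/2}$. We claim that
\begin{equation}\label{eq:tilde}
\|\tilde Q\|_{\HS}^2\le\|Q\|^2\Im s(\ii),\qquad\|\tilde Q-[Q]\Upsilon\|_{\HS}\to0\ \text{ in probability}.
\end{equation}
The first bound is Cauchy--Schwarz applied to $\Tr(\Upsilon Q^*\Upsilon Q)$. For the second with $Q=P$, the same inequality gives $\|\tilde P-\Upsilon\|_{\HS}\le\|P^\perp\Upsilon\|_{\HS}$. For centred $Q$, split each $\Upsilon$ in $\Tr(\Upsilon Q^*\Upsilon Q)$ into the window and the rest. The term with two windows is $O_\prec(n^{-1/5})$ by QUE. The other terms are $O_\prec(n^{-1/5})$ by Cauchy--Schwarz and \eqref{eq:out}.

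\emph{Step 3: integration by parts.} Let $Q_0=YM\Pi$ and $G=G_w$. The resolvent identity gives
\[
\av{Q_0\,\mathcal U_1}=\av{Y\big(M-G+M(\cS[G]-\omega)G\big)}+O(n^{-1})\av{YMG}.
\]
The last term is $O_\prec(n^{-1/2})$, since $\|\Pi M\|_2\le C$ and $\|G\Pi\|_2\prec n^{1/2}$. In the other terms, \eqref{eq:one} lets us replace $G$ by
\[
M+(s-\ii)\Im M=M^*+(s+\ii)\Im M
\]
and $\cS[G]-\omega$ by $(s-\ii)Y$. By \eqref{eq:ward}, $\av{Y(MYM^*-\Im M)}=O(1/n)$. Hence
\[
\E\big[\av{Q_0\,\mathcal U_1}\Phi\Psi\big]=\mathsf a\,\E\big[(s(w)^2+1)\Phi\Psi\big]+o(1),\qquad \mathsf a=\av{YMY\Im M}.
\]
Here $|\mathsf a|\le C$ and $\Im\mathsf a=\av{(Y^{1/2}\Im M\,Y^{1/2})^2}\ge c\av{\Pi\Im M}^2\ge c$.

Take $\mathsf v_\sigma=\av{Q_0X_\sigma G}$ in the identity $\E[(\nabla^*\mathsf v)\Phi\Psi]=\E[\mathsf v\cdot\nabla(\Phi\Psi)]$. Since $|\mathsf v|\prec n^{-1/2}$, the derivative of $\Psi$ contributes $o(1)$. Write $\hat G_w=G_w/(n\varrho)$. By \eqref{eq:cov},
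\begin{equation}\label{eq:preloop}
\E\Big[\Psi\Big(\big(\mathsf a(s(w)^2+1)+I_1\big)\Phi+2\sum_{j=1}^m\Phi_jI_2(w_j)\Big)\Big]=o(1),
\end{equation}
where
\[
I_1=\varrho^2\sum_j\Tr(Q_0F_j'\hat G_wF_j^T\hat G_w),\qquad
I_2(w')=\varrho^2\sum_j\Tr(F_j\hat G_wQ_0F'_j\hat G_{w'}P\hat G_{w'}).
\]
Each $\hat G$ is $\Upsilon$ times a bounded operator commuting with $\Upsilon$, and $\|\tilde P\|\le1$. So \eqref{eq:tilde} gives $|I_1|+|I_2|\le C\,\Im s(\ii)$. Moreover $[F_j^T]=[F_j]$ and $\varrho^2\sum_j[Q_0F_j'][F_j]=\mathsf a$. So whenever $s(\ii)$ is tight, \eqref{eq:tilde} and \eqref{eq:Ups} give
\begin{equation}\label{eq:I}
I_1-\mathsf a\,s'(w)\to0,\qquad I_2(w')-\mathsf a\,\partial_{w'}\frac{s(w)-s(w')}{w-w'}\to0\qquad\text{in probability}.
\end{equation}

\emph{Step 4: the limit.} Take $w=\ii$ and $\Phi=s(\ii)^{p-2}s(-\ii)^p$ in \eqref{eq:preloop}, with $p\ge2$. This gives $\E|s(\ii)|^{2p}\le C_p\E(1+|s(\ii)|)^{2p-1}$, so all moments of $s(\ii)$ are bounded. Nevanlinna functions satisfy $|s(w)|\le C|s(\ii)|$ locally uniformly in $w$. Hence $s$ is tight for locally uniform convergence, and all terms in \eqref{eq:preloop} are uniformly integrable.

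By \eqref{eq:I}, every limit of $s$ under the tilted measure satisfies \eqref{eq:loop}. Its representing measure is the vague limit of $\sum_iP_{ii}\delta_{\hat t_i}$. By \eqref{eq:Ups}, this is also the vague limit of $\sum_i\delta_{\hat t_i}$, so it is a sum of unit masses. Theorem \ref{thm:BH} completes the proof.
\end{proof}

\section{Prevalence of regular energies}\label{sec:prevalence}

\subsection{Absence of hidden symmetries}

A \emph{sector} is a family $U=(U_\alpha)$ of subspaces of $\C^b$, one for each channel. Put $\dim U=\sum_\alpha\dim U_\alpha$ and $\bar U_\alpha=U_{\bar\alpha}$. The sector is \emph{proper} if $0<\dim U<2(L-1)b$. Let $U^n$ be the space of channel arrays whose rows in channel $\alpha$ lie in $U_\alpha$. Whatever the weights are,
\begin{equation}\label{eq:swap}
\cW U^n\subset\bar U^n,\qquad\bar\cW U^n\subset\bar U^n .
\end{equation}
So the weights cannot mix sectors, and the neurons have to do it. We say that a matrix $N^l(z)$ as in \eqref{eq:N} \emph{preserves} $U$ if
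\[
N^l(z)\,(U_{q^{l-1}}\oplus U_{p^{l+1}})\subset U_{p^l}\oplus U_{q^l},
\]
with the conventions $U_{q^0}=U_{p^{L+1}}=0$ and $U_{p^1}=U_{q^L}=\C^b$. A \emph{type} is a layer $l$ together with a point $(h,g)$ of the support of $\nu^l$ such that no $h_a$ is a breakpoint. Its matrix $N^l(z)$ is formed with the limiting Gram matrices.

\begin{lem}\label{lem:irr}
There is a finite set of types such that, for all but finitely many $z\in\C$, their matrices are defined and no proper sector is preserved by all of them.
\end{lem}

\begin{proof}
Choose $s_1,s_2$, not breakpoints, with $|\phi'(s_1)|>|\phi'(s_2)|$. Consider the matrices $DK^0D$ for $h\in\{s_1,s_2\}^b$, and let $e_{aa'}$ denote the matrix units. Mixed second differences in $h_a$ and $h_{a'}$ show that their span contains $K^0_{aa'}(e_{aa'}+e_{a'a})$ for $a\ne a'$. First differences then show that it contains every $e_{aa}$, and hence the identity. By connectivity, only $0$ and $\C^b$ are invariant under all of these matrices. Therefore
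\begin{equation}\label{eq:expand}
\dim\sum_DDK^0D\,\mathcal B\ge\min(\dim\mathcal B+1,b)\qquad\text{for every subspace }\mathcal B\ne0 .
\end{equation}
Grassmannians are compact, so \eqref{eq:expand} survives small perturbations of the matrices. In each layer, choose for each point of $\{s_1,s_2\}^b$ a type with $h$ sufficiently close to it. This is possible because $h$ has a positive density.

Let $z=\ii\eta$ with $\eta$ small, so that
\[
N^l(z)=\begin{pmatrix}\tilde D+z(\tilde DK^{l-1}\tilde D+D\Gamma^{l+1}D)&D+O(z)\\D+O(z)&zDK^{l-1}D\end{pmatrix}+O(z^2).
\]
Suppose that all the chosen types preserve $U$. For $1<l<L$ and $h$ near $(s_1,\dots,s_1)$, the off-diagonal blocks are invertible. They map $U_{q^{l-1}}$ into $U_{q^l}$ and $U_{p^{l+1}}$ into $U_{p^l}$. In layer $L$, the sum of the upper left blocks over the types has positive definite imaginary part, by \eqref{eq:span}. So it is invertible, and it maps $U_{q^{L-1}}$ into $U_{p^L}$. Hence
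\[
\dim U_{q^1}\le\dots\le\dim U_{q^{L-1}}\le\dim U_{p^L}\le\dots\le\dim U_{p^2}.
\]
In layer $1$ the lower right blocks map $U_{p^2}$ into $U_{q^1}$. By \eqref{eq:expand}, either $U_{p^2}=0$ or $U_{q^1}=\C^b$. In both cases $U$ is not proper.

Remove the finitely many poles of the chosen matrices from $\C$. The pairs $(z,U)$ with $U$ proper and preserved form a closed algebraic set. Grassmannians are projective, so its projection to the $z$ line is algebraic. It is not the whole line, so it is finite.
\end{proof}

We call $E\in\R$ \emph{generic} if it is not resonant and is not one of the exceptions in Lemma \ref{lem:irr}. All but finitely many energies are generic. The next lemma says that the neuron equations have too few solutions inside a proper sector.

\begin{lem}\label{lem:dim}
Let $E$ be non-resonant and let $U\ne0$ be a sector. Assume one of the following.
\begin{enumerate}
\item[(A)] $E$ is generic and $U$ is proper.
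\item[(B)] A number $c_1\in(0,1)$ is given, and we consider only arrays $y$ whose first $\lfloor c_1n\rfloor$ rows vanish in every channel.
\end{enumerate}
Then there are $c_0,C>0$ and deterministic subspaces $\mathcal M_n$, real if $U$ is real, with $\dim\mathcal M_n\le(\dim U-c_0)n$ and the following property. If $\Delta\in\mathcal D$, $V=H_\circ\Delta$, and \eqref{eq:source} holds with $z=E$, then
\begin{equation}\label{eq:dist}
\dist\big((BV,y),\mathcal M_n\big)\le C\big(|\Delta_0|+\dist(BV,U^n)+\dist(y,\bar U^n)\big).
\end{equation}
\end{lem}

\begin{proof}
We first show that, with the limiting Gram matrices, $1-EJS^l$ is invertible $\nu^l$-almost surely. This is clear for $E=0$. Otherwise put $\lambda=1/E$. The determinant is a non-zero multiple of
\[
\det\big(\lambda^2(K^{l-1})^{-1}-\lambda\tilde D-D\Gamma^{l+1}D\big).
\]
Let $\mathcal J$ be the set of $a$ for which $h_a$ lies in an affine piece of $\phi$. For almost every $h$ we have $\phi''(h_a)\ne0$ for all $a\notin\mathcal J$. Since $\Gamma^{l+1}$ has positive diagonal, its range contains a vector $\zeta_0$ with no zero coordinate. Along $g=\bar g+s\zeta_0$ the determinant is a polynomial in $s$. Its coefficient of $s^{b-|\mathcal J|}$ is $\prod_{a\notin\mathcal J}(-\lambda\phi''(h_a)\zeta_{0,a})$ times the principal minor of \eqref{eq:Z} indexed by $\mathcal J$, where the empty minor is $1$. This is non-zero because $\lambda\notin\cZ_\infty$. So the determinant is a non-zero polynomial on $\bar g+\Ran\Gamma^{l+1}$, and it vanishes with probability zero.

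Call a neuron \emph{tame} if $N^l_i(E)$ exists and has norm at most $C_1$. By weak convergence, for any $c_2>0$ we can choose $C_1$ so that at most $c_2n$ neurons are not tame.

In case (A), some type does not preserve $U$. Let $l$ be its layer. There is a unit vector $e\perp U_{p^l}\oplus U_{q^l}$ such that the functional $e^*N^l(E)$ is non-zero on $U_{q^{l-1}}\oplus U_{p^{l+1}}$. The type lies in the support of $\nu^l$. So for some $c_1>0$, independent of $C_1$ once $C_1$ is large, there are $c_1n$ tame neurons for which this functional has norm at least $c_1$. Let $\mathcal Y$ consist of the $y\in\bar U^n$ with $e^*N^l_i(E)y^l_i=0$ for these neurons. In case (B), let $\mathcal Y$ consist of the $y\in\bar U^n$ whose first $\lfloor c_1n\rfloor$ rows vanish. In both cases $\dim\mathcal Y\le n\dim U-\lfloor c_1n\rfloor$.

Let $\mathcal M_n$ consist of the pairs $(v,y)$ such that $y\in\mathcal Y$ and, for every tame neuron, the channel components of $v^l_i$ are those of $N^l_i(E)y^l_i$. Then $\dim\mathcal M_n\le\dim\mathcal Y+2bc_2n$, which is the required bound for small $c_2$. By \eqref{eq:neuron}, $\dist(y,\mathcal Y)$ is at most the right side of \eqref{eq:dist}. Project $y$ onto $\mathcal Y$ and recompute the tame components of $BV$ from the projection. By \eqref{eq:neuron} again, the resulting point of $\mathcal M_n$ proves \eqref{eq:dist}.
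\end{proof}

\subsection{The limiting spectral measure}

Pass to a subsequence along which the measures with Stieltjes transforms $\av M$ and $\mathsf g_\alpha(M)$ converge vaguely to $\mu$ and $\mu_\alpha$. Write $\mu'$ for the density of the absolutely continuous part of $\mu$. By \eqref{eq:global},
\begin{equation}\label{eq:emp}
\frac1n\sum_i\delta_{t_i}\to\mu,\qquad\frac1n\sum_i(B_\alpha u_i)^T(B_\alpha u_i)\,\delta_{t_i}\to\mu_\alpha
\end{equation}
vaguely in probability. In particular $\mu_\alpha\le C\mu$. Let $\vartheta_\alpha=d\mu_\alpha/d\mu$.

\begin{prop}\label{prop:ac}
The singular part of $\mu$ is supported on the resonant points. For almost every $E$ with $\mu'(E)>0$, all the matrices $\vartheta_\alpha(E)$ are positive definite.
\end{prop}

\begin{proof}
\emph{Step 1: $\vartheta\neq0$.} By \eqref{eq:affine}, $u_i=H_\circ(t_i+B^T\cW B)u_i$. Lemma \ref{lem:outer} then gives $|P_\tau u_i|\le CC_\tau|\Pi u_i|$ when $t_i$ and $\|\cW\|$ are bounded. So for continuous $0\le\chi\le1$ supported in a fixed compact set,
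\[
\mu(\chi)\le CC_\tau^2\sum_\alpha\Tr\mu_\alpha(\chi)+\tau .
\]
Hence $\mu$ is absolutely continuous with respect to $\sum_\alpha\Tr\mu_\alpha$. Put $I_\gamma=[E-\gamma,E+\gamma]$. For $\mu$-almost every $E$, and so for every atom,
\[
\mu_\alpha(I_\gamma)/\mu(I_\gamma)\to\vartheta_\alpha(E)\quad\text{as }\gamma\to0,\qquad\vartheta(E)\ne0 .
\]
Fix such an $E$, not resonant, and let $U_\alpha=\Ran\vartheta_\alpha(E)$. We rule out two cases: (A) $E$ is generic and $U$ is proper; (B) $E$ is an atom.

\emph{Step 2: an approximate eigenvector.} Take $\gamma$ small, with $\mu(\partial I_\gamma)=0$. For real $V$ in the spectral subspace of $T$ for $I_\gamma$, put
\[
v=BV,\qquad y=\cW v,\qquad\Delta=TV+B^Ty .
\]
Then $V=H_\circ\Delta$, and \eqref{eq:source} holds with $z=E$ and $|\Delta_0|\le\gamma|V|$. Restrict to the subspace where $\Delta\in\mathcal D$. In case (B), require also that the first $\lfloor c_1n\rfloor$ rows of $y$ vanish, where $c_1$ is small and does not depend on $\gamma$.

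By \eqref{eq:emp}, with probability tending to one this subspace has dimension of order $n$. Bounded quadratic forms concentrate on its unit sphere, so it contains a unit vector $V$ for which each $v_\alpha^Tv_\alpha$ is within $o(1)$ of its spherical average. In case (A) that average is $\vartheta_\alpha+o_\gamma(1)$, where $o_\gamma(1)\to0$ as $\gamma\to0$. In case (B) it lies between $\vartheta_\alpha-Cc_1/\mu(\{E\})-o_\gamma(1)$ and $2\vartheta_\alpha+o_\gamma(1)$. In both cases
\begin{equation}\label{eq:gram}
v_\alpha^Tv_\alpha\ge c\quad\text{as a quadratic form on }U_\alpha,\text{ for every }\alpha,
\end{equation}
and $\dist(v,U^n)=o_\gamma(1)$. By \eqref{eq:swap} and Lemma \ref{lem:dim}, $\dist((v,\cW v),\mathcal M_n)\le\beta$. Here $\beta$ can be made as small as we like by decreasing $\gamma$, while $c$, $c_0$ and $\mathcal M_n$ do not depend on $\gamma$.

\emph{Step 3: a net argument.} Consider the deterministic set of real pairs $(v,y)$ of norm at most $C$ that lie within $\beta$ of $\mathcal M_n$ and have $v\in\Ran B$ satisfying \eqref{eq:gram}. It contains a $4\beta$-net of size at most $(C/\beta)^{(\dim U-c_0)n}$.

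Fix a point of the net, and write $p=v_{p^l}$ and $q=v_{q^{l-1}}$. The Gaussian arrays $P_p^\perp Z^lq$ and $(Z^l)^Tp$ are independent, and different layers are independent. By \eqref{eq:gram}, together they have covariance at least $c/n$ on a subspace of dimension $(n-2b)\dim U$. Hence
\[
\P(|\cW v-y|\le C\beta)\le(C'\beta)^{(n-2b)\dim U}.
\]
For small $\beta$ the union bound over the net tends to zero. This contradicts Step 2.

\emph{Step 4: the singular part.} We have shown that $\mu$ has no non-resonant atom, and that all $\vartheta_\alpha(E)>0$ for $\mu$-almost every non-resonant $E$. At almost every point for the singular part, $\mu(I_\eta)/\eta\to\infty$ as $\eta\to0$. Suppose that all $\vartheta_\alpha>0$ at such a point. Since $\lim_n\Im\mathsf g_\alpha(M)\ge\mu_\alpha(I_\eta)/(2\eta)$, for any $\kappa$ we would have $Y\ge\kappa\Pi$ for small $\eta$ and large $n$. But Lemma \ref{lem:M} then gives
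\[
\kappa\le\|Y\|\le C\|\Pi M\Pi\|\le C/\kappa,
\]
which fails for large $\kappa$.
\end{proof}

\begin{prop}\label{prop:mass}
The absolutely continuous part of $\mu$ is non-zero.
\end{prop}

\begin{proof}
Put $m_\alpha=\mathsf g_\alpha(M)$ and $\tilde Y=Y+\eta\Pi\in\mathcal A$. By Cauchy--Schwarz and \eqref{eq:ward},
\[
\epsilon^2m_\alpha\tilde Y_\alpha m_\alpha^*\le\epsilon^2\mathsf g_\alpha(M\tilde YM^*)\le\tilde Y_{\bar\alpha}.
\]
So $\epsilon\tilde Y_{\bar\alpha}^{-1/2}m_\alpha\tilde Y_\alpha^{1/2}$ is a contraction, and $|\Tr m_\alpha m_{\bar\alpha}|\le b/\epsilon^2$ on the upper half-plane. If $\mu$ were singular, the limit of this bounded holomorphic function would have real boundary values almost everywhere. It would then be constant, and its behaviour at $\ii\infty$ would force $\Tr\mu_\alpha(\R)\mu_{\bar\alpha}(\R)=0$. So it suffices to show that every $\mu_\alpha(\R)$ is positive definite.

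Fix a channel $\alpha\in\{p^l,q^l\}$ and a unit vector $e\in\R^b$. Let $\hat e$ be $(e,0)$ or $(0,e)$ accordingly. By \eqref{eq:span}, $(S^l)^{1/2}J\hat e\ne0$ with positive $\nu^l$-probability. So there are $cn$ neurons with $\|J^l_i\|\le C$ and $|(S^l)^{1/2}J^l_i\hat e|\ge c$.

Let $y\in\Ran B$ be supported on these neurons in channel $\alpha$, with rows in $\C e$, and put $V=M(\ii)B^Ty$. By \eqref{eq:solve}, $V=H_\circ(B^Ty+\Delta_0)$ with $|\Delta_0|\le C|V|$. After boundedly many linear conditions on $y$, Lemma \ref{lem:decouple} applies with $z=0$ and gives $|y|\le C|V|$. This holds on a space of dimension $cn-O(1)$. Since $\Im M(\ii)\ge M(\ii)^*M(\ii)$, we get $e^T\Im m_\alpha(\ii)e\ge c$, and hence $e^T\mu_\alpha(\R)e>0$.
\end{proof}

\subsection{Stability}

\begin{prop}\label{prop:regular}
Along a further subsequence, for every bounded Borel set $I\subset\{\mu'>0\}$,
\begin{equation}\label{eq:most}
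\lim_{\Lambda\to\infty}\limsup_n|I\setminus\cR_n(\Lambda)|=0,
\end{equation}
and $\rho_n\to\mu'$ in Lebesgue measure on $I$.
\end{prop}

\begin{proof}
The function $\av{\Im M}$ is the Poisson integral of a measure of bounded mass. By the Hardy--Littlewood inequality, the set where $\sup_\eta\av{\Im M}>\kappa$ has measure at most $C/\kappa$. The left side of (R3) has integral at most $2\pi\tau_n$, so (R3) fails on a set of measure $o(1)$. Let $\mathcal X_n$ be the union of these two sets. For \eqref{eq:most} it suffices to show the following: for every $\kappa$ and almost every $E\in I$, there is $\Lambda$ such that (R1) and (R2) hold for all large $n$ with $E\notin\mathcal X_n$.

\emph{Step 1: a determinant.} Let $\tilde Y=Y+\eta\Pi$. On $\mathcal A$, the norm $\|\tilde Y^{-1/2}A\tilde Y^{-1/2}\|$, with inverses taken on $\Ran\Pi$, is at most $1$ exactly when
\[
\begin{pmatrix}\tilde Y&A\\A^*&\tilde Y\end{pmatrix}\ge0 .
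\]
Conjugate this matrix by $\diag(M,M^*)$ and apply $\cS$ to each block. By \eqref{eq:ward}, the diagonal blocks become at most $Y\le\mathsf q\tilde Y$, where $\mathsf q=\|Y\|/(\|Y\|+\eta)$. So $\cT_+$ has spectral radius at most $\mathsf q$.

Since $\|Y\|\le C/\eta$, the function $\det(1-\cT_+)$ is bounded on the upper half-plane and locally bounded away from zero, uniformly in $n$. Along a subsequence it converges to a bounded holomorphic function without zeros. By the theorems of Fatou and Riesz, this limit has non-zero boundary values almost everywhere.

\emph{Step 2: condition (R1).} By Proposition \ref{prop:ac}, at almost every $E\in I$ the limit of $\omega$ has a finite boundary value with positive definite imaginary part. So for almost every $E\in I$ there are $c,C$ such that, for every fixed $\eta_*>0$ and large $n$,
\begin{equation}\label{eq:vertical}
Y\ge c\Pi,\qquad\|\omega\|\le C,\qquad|\det(1-\cT_+)|\ge c\qquad\text{for }\eta_*\le\eta\le\eta_+ .
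\end{equation}
The constants do not depend on $\eta_*$. Let $E\notin\mathcal X_n$ and decrease $\eta$ from $\eta_*$. As long as \eqref{eq:vertical} holds with $c/2$ and $2C$, the map $\cT_+$ is bounded, and so is $(1-\cT_+)^{-1}$ by Cramer's rule. Lemma \ref{lem:M} then bounds $\partial_z\omega$ and $\partial_z\cT_+$ by a constant independent of $\eta_*$. If $\eta_*$ is small enough, the weakened bounds therefore persist for all $\eta>0$. This is (R1).

\emph{Step 3: condition (R2).} Let $\eta=n^{-3/5}$, and suppose that no $\Lambda$ works. Take a subsequence with $E\notin\mathcal X_n$ along which the best constant in (R2) diverges, $\cT\to\cT_\infty$ and $Y\to Y_\infty>0$. By \eqref{eq:ward}, $\cT Y=Y+O(\eta)$.

If $\ker(1-\cT_\infty)=\C Y_\infty$, then $1-\cT$ is bounded below on a fixed complement of $Y_\infty$, and (R2) follows. So $\cT_\infty$ has another Hermitian fixed point. Subtracting a multiple of $Y_\infty$ gives a fixed point $A\ge0$ that is non-zero and not positive definite. Thus $U_\alpha=\Ran A_{\bar\alpha}$ defines a proper sector.

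Let $\pi_U$ be the projection onto $U^n$. Testing $A_{\bar\alpha}=\epsilon^2\lim\mathsf g_\alpha(MAM^*)$ on $U_\alpha^\perp$ gives
\begin{equation}\label{eq:leak}
\|(1-\pi_U)BMB^T\pi_{\bar U}\|_2\to0 .
\end{equation}
Write $\omega=B^T\hat\omega B$, where $\hat\omega$ acts in channel $\alpha$ as $\epsilon^2\mathsf g_{\bar\alpha}(M)$. By \eqref{eq:leak}, $\|(1-\pi_{\bar U})\hat\omega\pi_U\|\to0$. For $w\in\bar U^n\cap\Ran B$ put
\[
V=MB^Tw,\qquad v=BV,\qquad y=w+(\hat\omega+\bar\cW)v .
\]
By \eqref{eq:solve}, $V=H_\circ\Delta$ with $\Delta=EV+B^Ty+\ii\eta V$. By \eqref{eq:ward}, $\eta|V|\le C\sqrt\eta\,|w|$. Also $|v|\le C|w|$ and $|w|\le C|(v,y)|$. By \eqref{eq:swap}, $\dist(y,\bar U^n)\le C\dist(v,U^n)+o(|w|)$.

We may assume that $E$ is generic. Take $\mathcal M_n$ from Lemma \ref{lem:dim}(A). The vectors $w$ with $\Delta\in\mathcal D$ and $(v,y)\perp\mathcal M_n$ form a space of dimension at least $c_0n-O(1)$. On this space \eqref{eq:dist} gives
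\[
|w|\le C\dist((v,y),\mathcal M_n)\le C\dist(v,U^n)+o(|w|).
\]
So the operator in \eqref{eq:leak} has at least $c_0n/2$ singular values bounded away from zero, a contradiction. This proves \eqref{eq:most}.

\emph{Step 4: the density.} On $\cR_n(\Lambda)$, Lemma \ref{lem:M} shows that $\av{P_\tau\Im M}$ is Lipschitz in $\eta$ with constant $CC_\tau^2$. At any height, $\av{P_\tau^\perp\Im M}$ has integral at most $\pi\tau$. Hence for $1/n\le\eta\le1$,
\[
\int_{\cR_n(\Lambda)}\big|\rho_n(E)-\pi^{-1}\av{\Im M(E+\ii\eta)}\big|\,dE\le2\tau+CC_\tau^2\eta .
\]
Let $n\to\infty$, then $\eta\to0$, $\tau\to0$ and $\Lambda\to\infty$. The Poisson integral of $\mu$ tends to $\mu'$ almost everywhere, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:micro}(a)]
If (a) fails, then $\int_{I\setminus\cR_n(\Lambda_n)}\rho_n\ge c$ along a subsequence, for some $\Lambda_n\to\infty$. Refine the subsequence as above. The measures $\rho_n\,dE$ converge vaguely to $\mu$, so Proposition \ref{prop:ac} gives $\limsup\int_I\rho_n\le\mu(I)=\int_I\mu'$. Proposition \ref{prop:regular} and Fatou's lemma give $\liminf\int_{I\cap\cR_n(\Lambda_n)}\rho_n\ge\int_I\mu'$. This is a contradiction.
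\end{proof}

\section{Spacing ratios of a single Hessian}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:cond}, it suffices to prove the convergence conditionally, along some subsequence of any admissible sequence. Take the subsequence of Section \ref{sec:prevalence}. The set
\[
I=\{t\ne0:\dist(1/t,\cZ_\infty)>\theta\}
\]
is a finite union of bounded intervals, and its closure has no resonant point. Since $\cZ\to\cZ_\infty$, Proposition \ref{prop:ac} and \eqref{eq:emp} show that $\mathcal I_\theta$ and $\{i:t_i\in I\}$ differ by $o(n)$ indices, and that
\begin{equation}\label{eq:count}
|\mathcal I_\theta|/n\to\int_I\mu'\qquad\text{in probability}.
\end{equation}

Let $I'=I\cap\{\mu'>0\}$ and $\mathcal N_E=\sum_i\delta_{n(t_i-E)}$. Let $\mathcal N_E^\infty$ be $\Sine$ with intensity $\mu'(E)$. For $0\le\chi\in C_c^1(\R)$ put
\[
\mathcal F=\int_{I'}\Big(e^{-\mathcal N_E(\chi)}-\E e^{-\mathcal N^\infty_E(\chi)}\Big)dE .
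\]
We have $|\partial\mathcal F/\partial t_i|\le\|\chi'\|_{L^1}$. There are $O(n)$ eigenvalues $t_i$, and the map $\xi\mapsto X$ has norm $O(n^{-1/2})$. By the Hoffman--Wielandt inequality, $\mathcal F$ is therefore Lipschitz in $\xi$ with a bounded constant.

Apply Propositions \ref{prop:sine} and \ref{prop:regular} with $\Psi=1$ and with $\Psi=2+\mathcal F/|I|$. In both cases $\E[\Psi\mathcal F]\to0$, and so $\E\mathcal F^2\to0$. Countably many Laplace functionals determine convergence of point processes. Hence the random measure $\int_{I'}\delta_{\mathcal N_E}\,dE$ on configurations converges weakly, in probability, to $\int_{I'}\mathrm{Law}(\mathcal N_E^\infty)\,dE$.

Let $F:(0,\infty)^{m+1}\to[0,1]$ be continuous. Let $F_i$ be its value at the $m+1$ consecutive gaps below $t_i$, multiplied by $n$. Set $F_i=0$ if one of the points involved is missing or multiple. Take $\chi$ with integral $1$. The sum $\sum_i\chi(n(t_i-E))F_i$ is a non-negative lower semicontinuous function of $\mathcal N_E$. Integrating it over $I'$ and applying the portmanteau theorem gives, in probability,
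\[
\frac1n\sum_{i\in\mathcal I_\theta}F_i\ge\int_{I'}\mu'(E)\,\E^{\rm Palm}_{\mathcal N_E^\infty}[F]\,dE-o(1).
\]
The same bound holds for $1-F$. By \eqref{eq:count}, both are therefore equalities up to $o(1)$. So the empirical law of the rescaled gaps converges to a mixture of Palm laws of $\Sine$ with different intensities. Ratios of gaps do not depend on the intensity.

For eigenvalues of the same sign,
\[
r_i=\frac{t_{i+1}-t_{i+2}}{t_i-t_{i+1}}\cdot\frac{t_i}{t_{i+2}} .
\]
The last factor is $1+o(1)$ for all but $o(n)$ indices, because the rescaled gaps are tight and $\mu(\{0\})=0$. Since $\Sine$ is invariant under reflection, the first claim follows.

The upper bound on $|\mathcal I_\theta|$ is in Lemma \ref{lem:affine}. Suppose that the last claim fails. Then by Lemma \ref{lem:cond} there are $\theta_n\to0$ and an admissible sequence along which the conditional probability of $|\mathcal I_{\theta_n}|<\theta_nn$ stays bounded away from zero. But by Proposition \ref{prop:mass}, the limit in \eqref{eq:count} is positive for a small fixed $\theta$. This is a contradiction.
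\end{proof}

\section{Conclusion}\label{sec:concl}

For wide fully connected networks on a fixed non-degenerate batch, GOE statistics of the Hessian follow from the architecture and an arbitrarily small fixed amount of Gaussian noise in the weights. A layer between two hidden layers contributes an additive Gaussian term to the inverse Hessian, and this produces level repulsion. The non-linearity of the activation prevents the spectrum from splitting into independent sectors. Neither mechanism needs a distribution for the data or a description of training.

\medskip
Several restrictions remain. The depth, the batch size and the noise level are fixed, and the noise is Gaussian. Our local law is an averaged one, and our QUE concerns bounded observables. The isotropic law and the Gaussian fluctuations of eigenvector entries assumed in \cite{BKMNG} are not proved here. The proof of Lemma \ref{lem:affine} uses only that each weight matrix acts on finitely many vectors with non-degenerate Gram matrices. We therefore expect the method to extend to other architectures, once the analogues of Lemmas \ref{lem:decouple}, \ref{lem:outer} and \ref{lem:irr} are established. Batch sizes comparable to the width appear to need a different idea.

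\begin{thebibliography}{FMPW26}

\bibitem[ABGR13]{ABGR} Y.~Y. Atas, E.~Bogomolny, O.~Giraud and G.~Roux. Distribution of the ratio of consecutive level spacings in random matrix ensembles. \emph{Phys. Rev. Lett.} 110:084101, 2013.

\bibitem[AEK19]{AEK} O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} 173:293--373, 2019.

\bibitem[BGK22]{BGK} N.~P. Baskerville, D.~Granziol and J.~P. Keating. Appearance of random matrix theory in deep learning. \emph{Physica A} 590:126742, 2022.

\bibitem[BH26]{BH} P.~Bourgade and J.~Huang. Loop equations characterize random matrix statistics. arXiv:2607.07617, 2026.

\bibitem[BKM$^+$22]{BKMNG} N.~P. Baskerville, J.~P. Keating, F.~Mezzadri, J.~Najnudel and D.~Granziol. Universal characteristics of deep neural network loss surfaces from random matrix theory. arXiv:2205.08601, 2022.

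\bibitem[BM11]{BM} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57:764--785, 2011.

\bibitem[Bol14]{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325:333--366, 2014.

\bibitem[CES21]{CES} G.~Cipolloni, L.~Erd\H{o}s and D.~Schr\"oder. Eigenstate thermalization hypothesis for Wigner matrices. \emph{Comm. Math. Phys.} 388:1005--1048, 2021.

\bibitem[CHM$^+$15]{CHM} A.~Choromanska, M.~Henaff, M.~Mathieu, G.~Ben Arous and Y.~LeCun. The loss surfaces of multilayer networks. \emph{AISTATS}, 192--204, 2015.

\bibitem[FMPW26]{FMPW} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.

\bibitem[GHW26]{GHW} A.~Guionnet, J.~Huang and X.~Wang. Bulk universality for polynomials of Wigner matrices. arXiv:2612.10014, 2026.

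\bibitem[HRS07]{HRS} J.~W. Helton, R.~Rashidi Far and R.~Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}, rnm086, 2007.

\bibitem[JGH19]{JGH} A.~Jacot, F.~Gabriel and C.~Hongler. The asymptotic spectrum of the Hessian of DNN throughout training. arXiv:1910.02875, 2019.

\bibitem[MM26]{MM} R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

\bibitem[Nua06]{Nua} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.

\bibitem[Pap18]{Pap} V.~Papyan. The full spectrum of deepnet Hessians at scale: dynamics with SGD training and sample size. arXiv:1811.07062, 2018.

\bibitem[Pea94]{Pea} B.~A. Pearlmutter. Fast exact multiplication by the Hessian. \emph{Neural Computation} 6:147--160, 1994.

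\bibitem[Rah26]{Rah} A.~Rahimi. The Hessian of tall-skinny networks is easy to invert. arXiv:2601.06096, 2026.

\bibitem[RV16]{RV} M.~Rudelson and R.~Vershynin. No-gaps delocalization for general random matrices. \emph{Geom. Funct. Anal.} 26:1716--1776, 2016.

\bibitem[SBH21]{SBH} S.~P. Singh, G.~Bachmann and T.~Hofmann. Analytic insights into structure and rank of neural network Hessian maps. arXiv:2106.16225, 2021.

\bibitem[Yan19]{Yan} G.~Yang. Scaling limits of wide neural networks with weight sharing: Gaussian process behavior, gradient independence, and neural tangent kernel derivation. arXiv:1902.04760, 2019.

\end{thebibliography}

\end{document}
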